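# Header Size and the Stability of Work-conserving Links in Multi-hop Networks without Per-flow Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Joo and Shroff split multi-hop scheduling into a link scheduler, which reserves a rate for each link, and a work-conserving discipline, which picks the packet to send. They obtained throughput optimality using hop counts, and asked whether plain FIFO queues would do. We study how much information a packet must carry in this architecture.

Suppose that links know a packet only by its arrival slot and a rewritable label with $K$ values, and not by its flow or its previous or next link. For every $K$ and every $\rho\in(0,1)$, we construct a network with Poisson flows, and a scheduler that reserves $1/\rho$ times the load of each link, under which every such discipline is unstable, even a centralized one. With general interference constraints and additional periodic flows, the same failure occurs at arbitrarily small load under the shadow-queue MaxWeight scheduler of Ji, Joo and Shroff. In particular, their FIFO scheme is not throughput-optimal for such traffic.

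On the other hand, a hop count is much more than is needed. Suppose that routes have at most $L$ hops, links share a clock, and a fixed fraction of each reserved rate is spare. Then a randomized local discipline with $O(\log\log L)$ header bits is stable under every scheduler that honors the reservations, for both Poisson and adversarial traffic.

## I. Introduction

The back-pressure algorithm [2] stabilizes a multi-hop wireless network whenever this is possible, but it keeps a queue for each flow or destination. Ji, Joo and Shroff [1] removed this requirement by separating two decisions. Their link scheduler, LQ-MWS, runs MaxWeight on counters and thereby gives each link slightly more service than its measured load. An activated link then sends one of its packets, chosen by a queueing discipline.

They proved throughput optimality when priority goes to packets with smaller hop counts. For the FIFO version, FLQ-MWS, they proved it when flows form no loops. Their simulations suggested that loops do no harm, and they left the general case open.

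There were good reasons to expect a positive answer. FIFO networks with a fixed, flow-independent service rate at each link are stable below capacity [3]. Bramson, D'Auria and Walton [4] later showed that a different link scheduler, based on proportional fairness, is throughput-optimal with FIFO queues. MaxWeight on the true queue lengths can be unstable [5], but LQ-MWS avoids that feedback.

In adversarial queueing, FIFO and several other disciplines are unstable [6]. FIFO fails even at arbitrarily low load [7], [8], and time-varying capacities were studied in [9]. These results concern particular disciplines. The work-conserving disciplines that we know to be stable on all networks in these models use hop counts, time stamps or per-flow queues. Zhang, Duan and Hou [10] traded header bits against utilization within two families of time-stamp schemes, and Mittal et al. [11] asked how much header information is needed to replay a schedule. We know of no earlier result that excludes all disciplines with a fixed header size.

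This paper makes three contributions.

First, we show that no fixed header size makes rate reservation sufficient for the stability of work-conserving links without per-flow information, however generous the reservation is. The obstruction is spare service, which a work-conserving link cannot refuse.

Second, we show that LQ-MWS itself can generate the harmful spare service. This answers the question about FLQ-MWS in the negative, for general interference and a mixture of Poisson and periodic flows. Adding any fixed number of header bits does not repair the scheme.

Finally, we give a discipline that is stable under arbitrary spare service when loads are at most $1-\gamma$ times the reserved rates. It uses $O(\log L\cdot\log(L/\gamma))$ labels, whereas hop-count priority uses $L$. For fixed $\gamma$, the header shrinks from $\log_2 L$ bits to $O(\log\log L)$ bits.

Section II describes the model. Sections III–V state the three results and outline their proofs, and Section VI concludes. Complete proofs are in the appendices.

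## II. System Model

Time is slotted. There are finitely many links of unit capacity, and the network starts empty. Each flow has a fixed route of at most $L$ distinct links. The *load* $\lambda_l$ of link $l$ is the total rate of the flows through it. We write $Q_l(t)$ for its queue length and $\|Q(t)\|=\sum_l Q_l(t)$.

In each slot a *link scheduler* activates a set of links. Links are *work-conserving*: an activated nonempty link must send a packet. That packet is available at its next link in the following slot.

**Definition 1.** A scheduler *reserves* the rates $(\mu_l)$ if, for some constant $\beta$, every link $l$ is activated at least $\mu_l t-\beta$ times in any $t$ consecutive slots. Its decisions may depend on the past.

**Definition 2.** Under a *$K$-label discipline*, each packet carries one of $K$ labels. All packets start with the same label, and a link may rewrite the label of a packet that it holds. Packets that reach a link in the same slot are listed in uniformly random order. The discipline sees the activations and each link's list of arrival slots and labels. It chooses which listed packet an activated link sends.

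The discipline may be randomized and centralized, have unlimited memory, and know the topology, routes and rates. It is not told the flow, the previous link or the next link of an individual packet. FIFO, LIFO and random order have $K=1$. Hop-count priority has $K=L$.

A network is *stable* if
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}E\|Q(t)\|<\infty .$$
Our negative results prove that $\liminf_t E\|Q(t)\|/t>0$. The number of injected packets divided by $t$ is bounded in $L^2$, so this also excludes tightness and positive recurrence.

As in [1], wireless interference is an arbitrary symmetric relation on links. A schedule is feasible if its links are pairwise non-interfering. The region $\Lambda^*$ consists of the rate vectors whose link loads are dominated by a convex combination of feasible schedules.

**LQ-MWS [1].** Let $A_l(t)$ count the packets that have reached link $l$ by the start of slot $t$. Each link has a shadow queue $\hat Q_l$, initially zero. In slot $t$:

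1. Add $(1+\epsilon)A_l(t)/t$ to each $\hat Q_l$.
2. Activate a feasible schedule of maximum total shadow queue length.
3. Replace $\hat Q_l$ by $(\hat Q_l-1)^+$ at each activated link.

We fix this order of operations within a slot. Ties may be broken by any rule that uses only what the discipline sees. FLQ-MWS is LQ-MWS combined with FIFO.

## III. Instability with a Fixed Number of Labels

**Proposition 1.** *For every $K\ge1$ and $\rho\in(0,1)$, there is a network with independent Poisson flows, of total rate $\bar\lambda>0$, and a scheduler that reserves the rates $\lambda_l/\rho$, such that every $K$-label discipline satisfies*
$$\liminf_{t\to\infty}\frac{E\|Q(t)\|}{t}\ge\frac{\bar\lambda}{2}.$$
*For fixed $\rho$, the routes have length at most $2^{2^{2^{O(K)}}}$.*

The proof is in Appendix A, and we outline it here.

Spare activations allow the scheduler to release a stored backlog as a fast stream. We maintain $K+1$ such streams in a nested arrangement and merge them at a common link. Two of the streams must have the same most frequent label. A few packets of the inner stream then follow many packets of the outer stream into a slowly served link. The discipline cannot tell them apart, so a definite fraction of those few packets is held back. Held packets become the backlog that feeds the outer stream later.

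A counting argument shows that this device lowers throughput by a definite amount. The device needs links that store a backlog while passing traffic at a limited rate, and it can itself play that role. Substituting it into itself repeatedly makes the throughput as small as we wish.

## IV. Instability of LQ-MWS

The scheduler of Proposition 1 was designed to do harm. The next result shows that LQ-MWS can behave in the same way.

**Proposition 2.** *Let $K\ge1$, $\epsilon_0>0$ and $\delta>0$. There is a network with unit capacities, loop-free routes and a symmetric interference relation, carrying independent Poisson flows and periodic single-hop flows with rate vector in $\delta\Lambda^*$, that has the following property. Under LQ-MWS with any $\epsilon\in[0,\epsilon_0]$, any tie-breaking rule allowed in Section II, and any $K$-label discipline,*
$$\liminf_{t\to\infty}E\|Q(t)\|/t>0 .$$

The scheduler of Proposition 1 is a finite automaton that compares queue lengths with constants. A queue length is a difference of cumulative arrival counts, and these counts are what LQ-MWS compares. In Appendix B we add lightly loaded links whose interference makes LQ-MWS execute the automaton. Simulating a machine by a queueing network was used for a different purpose by Gamarnik and Katz [15].

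**Corollary 3.** *Under general interference, with Poisson and periodic flows, FLQ-MWS is not throughput-optimal. This remains true if $\epsilon$ is tuned to the traffic as prescribed in [1].*

*Proof.* Apply Proposition 2 with $K=1$, $\epsilon_0=1$ and $\delta=1/2$, and add an isolated link with load $1/2$. The rate vector is strictly inside $\Lambda^*$. The prescription of [1] requires it to remain so after multiplication by $1+\epsilon$, which forces $\epsilon<1$. ∎

*Remark.* The periodic flows are functions of finite irreducible Markov chains and satisfy the strong law of large numbers. This is slightly broader than the wording of [1], where the per-slot arrival counts themselves form the chain. We make no claim for purely Poisson traffic or for geometric interference models.

## V. Stability with $O(\log\log L)$ Header Bits

### A. Labels and Queueing Discipline

Let $L\ge2$ and $\gamma\in(0,1)$. Suppose the scheduler reserves positive rates $(\mu_l)$, with minimum $\mu_{\min}$. Set
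$$n=\lceil\log_2L\rceil+1,\qquad \alpha=\frac{\gamma}{8L},\qquad s=\Big\lceil\log_2\frac{3(L+1)}{\alpha}\Big\rceil,\qquad m=\Big\lceil\frac{16ns}{\gamma}\Big\rceil,$$
$$F=\Big\lceil\frac1{\mu_{\min}}\Big(\frac{4\beta}{\gamma}+\frac{128}{\gamma^2}\ln\frac{3Lm^n}{\alpha}\Big)\Big\rceil,\qquad G=m^nF .$$

A *frame*, or level-0 block, consists of $F$ slots. A level-$(i+1)$ block consists of $m$ consecutive level-$i$ blocks, numbered $0,\dots,m-1$. A level-$n$ block is an *epoch*. Each link knows these parameters, the slot number and its own $\mu_l$.

The labels are $\mathsf{new}$, $\mathsf{late}$, $\mathsf{draw}(i,c)$ and $\mathsf{wait}(i,c)$, where $0\le i<n$ and $0\le c\le s$. Packets are injected as $\mathsf{new}$.

**At the start of a frame**, each link updates its packets as follows.

1. If an epoch begins, $\mathsf{new}$ becomes $\mathsf{draw}(n-1,0)$.
2. For $i=n-1,\dots,0$, if a level-$i$ block with number $u$ begins, apply these rules in order:
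   - $\mathsf{wait}(i,c)$ becomes $\mathsf{wait}(i,c-1)$;
   - $\mathsf{draw}(i,c)$ becomes $\mathsf{wait}(i,c)$ with probability $1/(m-s-u)$, independently for each packet;
   - if $i\ge1$, $\mathsf{wait}(i,0)$ becomes $\mathsf{draw}(i-1,0)$.
3. Packets labeled $\mathsf{wait}(0,0)$ are *due*. If link $l$ has more than $(1-\gamma/2)\mu_lF$ due packets, they all become $\mathsf{late}$.

**When activated**, a link sends a due packet if it has one, otherwise a late packet, and otherwise any packet. If the label is $\mathsf{draw}(i,c)$ or $\mathsf{wait}(i,c)$, the link samples an independent $J\in\{0,\dots,n-1\}$ with $P(J\ge k)=2^{-k}$ for $0\le k<n$.

- If $J<i$, the label is unchanged.
- If $J=i$, the counter $c$ increases by one.
- If $J>i$, the label becomes $\mathsf{wait}(J,1)$.

The packet becomes $\mathsf{late}$ instead in two cases. One is that the counter would exceed $s$. The other is that the new label would be $\mathsf{wait}(i',c')$ with $u+c'\ge m$, where $u$ is the number of the current level-$i'$ block.

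### B. Stability

**Proposition 4.** *Suppose that routes have at most $L$ hops and that the scheduler reserves $(\mu_l)$. Assume one of the following:*

- *(a) the flows are independent Poisson flows with $\lambda_l\le(1-\gamma)\mu_l$ for all $l$;*
- *(b) injections are arbitrary and may depend on the past, but at most $(1-\gamma)\mu_lt+\beta$ packets routed through $l$ are injected in any $t$ consecutive slots.*

*Then the discipline above, which has $2n(s+1)+2=O(\log L\cdot\log(L/\gamma))$ labels, satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}E\|Q(t)\|=O\Big(\frac G\gamma\sum_l\mu_l\Big).$$

The proof is in Appendix C. Each packet holds an appointment for a block of time, and chooses a finer appointment only when that block begins. A packet that spare service has pushed ahead therefore needs to remember very little. The appointments at each link remain spread out however the spare service is timed.

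Random delays come from Leighton, Maggs and Rao [12], and random deadlines within epochs from [6], [13]. The variables $J$ replace the carries of a binary hop counter, in the spirit of Morris [14].

*Remark.* If the link loads are known, time sharing among feasible schedules reserves the required rates for any traffic in $(1-\gamma)\Lambda^*$. We do not analyze this discipline together with the rate estimator of LQ-MWS. The epoch length is quasi-polynomial in $L$, so this is a result about information rather than low delay.

## VI. Conclusion

Reserving a rate for every link does not by itself separate link scheduling from packet scheduling. Work-conserving links without per-flow information need headers that grow with the route length, and this applies to LQ-MWS. The growth can nevertheless be much slower than that of a hop count.

At any fixed utilization of the reserved rates, the number of labels required lies between $\Omega(\log\log\log L)$ and $O(\log^2L)$. We have not closed this gap. It also remains open whether a fixed header suffices when links may use a packet's previous link, or when sources may write flow-dependent labels.

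## Appendix A: Proof of Proposition 1

Notation introduced in an appendix is local to it.

### A. Rounds and Brakes

Packets come from one Poisson source. Each receives an independent random route, generated by independent choices at branching points. By Poisson splitting, the possible routes are independent Poisson flows. Our schedulers look only at queue lengths. We use two consequences of Definition 2.

**(F1)** A route choice is independent of everything that happens before it takes effect, since neither the scheduler nor the discipline sees routes.

**(F2)** Suppose that $p+1$ packets reach a link in the same slot with the same label, and that all have the same next link $l'$. If this set and one of its members are specified without reference to the random listing, then that member is among the first $k$ of the set to leave $l'$ with probability at most $k/(p+1)$.

To see (F2), condition on the list positions occupied by the set. The assignment of its packets to these positions is uniform. The identity of a packet affects no label or queue length until it leaves $l'$. We may therefore reveal identities at these departures, and each is uniform among those remaining.

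Divide time into *rounds* of $2W$ slots, where $W$ is chosen last. In a round, each link either has a *quota* $q\le W$ and is activated in the first $q$ slots, or is *open* and is activated in the last $W$ slots. A link with quota zero is *closed*. Exogenous packets enter only at a link with a quota.

A round is *clear* if all open links in the network are empty at its end. If a round is not clear, each of its last $W$ slots contains a transmission.

A *gadget* is a set of links together with a random route through them. Let $v(l)$ be the probability that this route uses link $l$.

**Definition 3.** A *brake* of integer width $w$ and rate $r$ is a gadget with a control rule. While the brake is *released*, all its links are open. It may be *engaged* when it is empty, at time zero or after a round in which it was released. It may be released after any round. While it is engaged, the rule sets its quotas and open links, subject to the following conditions.

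- **(B1)** The rule has finitely many states. It reads only whether the last round was clear and finitely many tests of the form $Q_l\ge h$ on its own links.
- **(B2)** In each round, each link $l$ is open, has quota at least $wv(l)$, or is closed. Closed spells have bounded length, and each starts at time zero or follows a round in which the link is open.
- **(B3)** There is a constant $\xi$ with the following property. Suppose the brake is engaged from one stopping time to a later bounded stopping time. Conditional on the history at the first, let $T$, $U$ and $O$ be the expected numbers of rounds, of rounds that are not clear, and of packets leaving the brake in this interval. Then
$$O\le rwT+\xi(1+U).$$

The constant $\xi$ must not depend on the $K$-label discipline, the surrounding network, or $W$, provided $W$ exceeds all quotas. A single link with quota one is a brake of width one and rate one.

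**Lemma 5.** *Fix $K$ and $r_0\in(0,1)$. There is $c\ge(r_0/2)^{2^{O(K)}}$ with the following property. If there is a brake of rate $r\in[r_0,1]$ with routes of length at most $\ell$, then there is a brake of rate $r-c$ with routes of length at most $\ell/c$.*

*Proof of Proposition 1.* Apply Lemma 5 at most $\lceil1/c\rceil$ times with $r_0=\rho/4$. This gives a brake of rate at most $\rho/4$, of some width $w$, with the stated route length.

Put an entry link with quota $w$ in front of it, inject at mean rate $\rho w$ per round, and engage the brake permanently. For large $W$, an open round compensates for the closed spell that follows it. So (B2) implies that the rates $wv(l)/(2W)=\lambda_l/\rho$ are reserved.

There are at most $LwT$ transmissions in $T$ rounds, and hence $U\le LwT/W$. If $W\ge4\xi L/\rho$, then (B3) gives
$$E[\text{packets delivered in }T\text{ rounds}]\le\tfrac12\rho wT+\xi. \tag{1}$$
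This proves the proposition. Note that (1) holds for arbitrary injection times, as long as the routes are drawn independently. ∎

### B. Construction for Lemma 5

Let the given brake have width $m$. Put $n=K+1$ and $w_j=2^jm$. Choosing uniformly among $2^j$ copies of the given brake yields a brake of width $w_j$ and rate $r$. We call these the *old brakes*.

Let $x_1\ge1/r_0$ be an integer, large in terms of $n$, and set
$$x_{j+1}=x_j^{13},\qquad P_j=x_j^5,\qquad R_j=x_j^7,\qquad N_j=x_j^{11}.$$
A further integer $b$ will be chosen at the end.

**Sites.** A *site* has one link called its *mixer*. For each level $j=1,\dots,n$, it also has $P_j$ links called *feeders* and one link called a *trap*.

A level-$j$ *visit* to a site passes through a uniformly chosen level-$j$ feeder, then the mixer, and then one trap. For each $k>j$, the packet is *diverted* to the level-$k$ trap with probability $x_k^{-3}$. Otherwise it uses the level-$j$ trap.

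**Modules.** The module $\mathcal M_0$ consists of $m$ sites. A packet that *traverses* $\mathcal M_0$ uses no link, and the sites are used only by visits.

For $j\ge1$, the module $\mathcal M_j$ has two symmetric halves, and a traversing packet picks one by a fair coin. With $N=N_j$, its route through that half has three consecutive parts:
$$\begin{aligned}
\text{head:}\quad&X_1,\dots,X_N;\\
\text{body:}\quad&Y_1,\mathcal M^1,\ \dots,\ Y_N,\mathcal M^N;\\
\text{tail:}\quad&z_1,\text{visit}_1,g,Z_1,\ \ z_2,\text{visit}_2,Z_2,\ \dots,\ z_N,\text{visit}_N,Z_N.
\end{aligned}$$
Here $X_a,Y_a,Z_a$ are old brakes of width $w_{j-1}$, and each $\mathcal M^a$ is a copy of $\mathcal M_{j-1}$. The *reservoirs* $z_a$ and the *gate* $g$ are single links. Finally, $\text{visit}_a$ is a level-$j$ visit to a uniformly chosen site of $\mathcal M^a$ **in the other half**.

The module $\mathcal M_j$ has $mS_j$ sites, where $S_j=\prod_{i\le j}2N_i\le x_{j+1}$. By induction, a traversal makes fewer than $S_j$ visits and uses at most $8\ell S_j$ links.

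No route repeats a link. Indeed, a packet that visits a site at level $j$ does not traverse the copy of $\mathcal M_{j-1}$ containing that site, so it cannot also visit the site at a lower level.

**Control.** A *run* of $\mathcal M_0$ does nothing. A run of $\mathcal M_j$ is a sequence of *epochs*, each with $N_j$ *phases*. In each epoch one half is the *collector* and the other is the *spender*, and the roles alternate. Phase $a$ operates as follows.

- In the collector, $Y_a$ is engaged and a fresh run of $\mathcal M^a$ takes place. The level-$j$ traps in $\mathcal M^a$ are *slow*, meaning that they have quota $2^n$.
- In the spender, $X_a$ and $Z_a$ are engaged and $z_a$ has quota $mR_j$. There is one exception: during the first $b$ rounds of phase 1, the gate is closed and $Z_1$ is not yet engaged.
- The phase ends with the first clear round in which the gate is open and after which $z_a$ holds fewer than $mR_j$ packets. It is cut short if the run containing it ends.

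Every link not assigned a quota by these rules is open.

The new brake is $\mathcal M_n$, with width $w_n$, and engaging it starts a run. At any time during an engagement, exactly one copy of each $\mathcal M_j$ is running, and these copies are nested. Old brakes are empty when engaged, because phases change after clear rounds and $Z_1$ receives nothing while the gate is closed.

Property (B1) is immediate. For (B2), a packet traverses a given half of a given copy of $\mathcal M_j$ with probability $w_{j-1}/w_n$. This accounts for the old brakes and the reservoirs. It visits a given site with probability at most $\sum_jw_{j-1}/(w_nm)\le1/m$, so quota $2^n$ suffices for a trap. Gates are closed for at most $b$ rounds at a time, as (B2) permits. It remains to prove (B3).

### C. Proof of (B3)

Fix an engagement of $\mathcal M_n$, and condition all expectations on the history at its start. Let $T$ and $U$ be as in (B3). The letter $C$ denotes constants of size $2^{O(n)}$ that depend only on $n$.

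A completed epoch lasts more than $b$ rounds. So the expected number $\phi_j$ of level-$j$ phases satisfies $\phi_j\le N_j(T/b+\phi_{j+1})$, with $\phi_{n+1}=1$. Each phase engages at most three old brakes. Hence there is a constant $B$, independent of $b$ and $W$, such that
$$\Xi=B(T/b+1+U)$$
bounds both $m(U+\sum_j\phi_j)$ and the sum of the error terms in (B3) over all engagements of old brakes.

Define the following expected totals over the engagement:

- $O_j$ counts the packets that finish traversing a copy of $\mathcal M_j$ while it is running;
- $G_j$ counts the rounds in which a gate of level $j$ is closed;
- $\Delta_j$ counts the diversions into slow level-$j$ traps.

Put $\Delta_{>j}=\sum_{k>j}\Delta_k$, and define the *deficit* $D_j=rw_jT-O_j$. We must bound $D_n$ from below.

**Step 1: Diversions are rare.** For $k>j$, the level-$k$ traps in the running $\mathcal M_j$ have been slow since the current level-$k$ phase began, and they were empty then. So the expected number of departures from these traps by packets traversing the running $\mathcal M_j$ is at most $\Delta_{>j}$.

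When a level-$j$ phase begins, the newly running $\mathcal M_{j-1}$ holds packets only in traps of level above $j$. A packet that traverses this copy and moves in it during the phase has therefore left either $Y_a$ or such a trap during the phase. Summed over phases, the expected number of these packets is at most
$$I_j=rw_{j-1}T+\Xi+\Delta_{>j}. \tag{2}$$

Each of them makes fewer than $x_j$ visits within the copy. By (F1), $\Delta_j\le x_j^{-2}I_j$. Downward induction on $j$ gives
$$\Delta_{>j}\le C(mT/x_{j+1}^2+\Xi). \tag{3}$$

**Step 2: A deficit passes to the next level.** We claim that
$$D_{j-1}+rw_{j-1}G_j\le D_j+4mT/x_j^4+\Delta_{>j}+\Xi. \tag{4}$$

Consider the packets counted by $O_j$. Discard those that occupy a trap of level above $j$ in the module during the run. Their expected number is at most $\Delta_{>j}$.

Any other such packet can be found only in a few places when a phase $a$ ends. If it is inside the module, it is in $Y_a$ or $\mathcal M^a$ if its half is the collector. If its half is the spender, it is in $X_a$, $z_a$, the trap of $\text{visit}_a$, or $Z_a$. None of these packets is inside the module when the run starts.

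Classify them by the epoch in which they enter the tail of their half. Suppose first that the half is then the collector, in phase $a$. The packet was upstream of $Y_a$ when that phase began, so it is counted by $O_{j-1}$.

Now suppose that the half is then the spender, and fix $a\in\{2,\dots,N_j\}$. One of the following occurs in that epoch.

1. *The packet leaves the module in a phase $a'<a$.* It was upstream of $Z_{a'}$ when that brake was engaged, so it leaves $Z_{a'}$ during the engagement.
2. *The packet is sent by $z_a$ in phase $a$, or is in $z_a$ when phase $a$ is completed.* The number of such packets is at most $2mR_j$ times the length of phase $a$.
3. *Neither of these occurs.* Then phase $a$ is completed, and at that time the packet is in $X_a$ or has not entered the module. It leaves the head in some phase $a'>a$ of this epoch, and so leaves $X_{a'}$ while that brake is engaged.

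The engagements in cases 1 and 3 occupy disjoint rounds, and the gate is open in all of them. By (B3), their total expected output is at most $rw_{j-1}(T-G_j)+\Xi$.

Choose $a$ so that the phases numbered $a$ have total expected length at most $T/(N_j-1)$. Then
$$O_j\le O_{j-1}+rw_{j-1}(T-G_j)+\frac{2mR_jT}{N_j-1}+\Delta_{>j}+\Xi,$$
which implies (4).

**Step 3: Equal labels create a deficit.** Call a round *full* if, at every level $j$, the reservoir that has a quota starts the round with at least $mR_j$ packets. A round that is not full begins a phase, follows a round with a closed gate, or follows a round that is not clear. The expected number $\Phi$ of full rounds therefore satisfies
$$mT\le m\Phi+m\sum_jG_j+\Xi. \tag{5}$$

Consider a full round and one of the $m$ sites of the running $\mathcal M_0$. In the first half of the round, the level-$j$ reservoir sends $mR_j$ packets independently and uniformly to $mS_{j-1}P_j$ feeders, including the level-$j$ feeders of this site. So every feeder of this site receives a packet with probability at least
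$$1-\sum_jx_j^5e^{-x_j}\ge\tfrac12 .$$

In that event, all these feeders transmit in slot $W+1$ of the round. For each $j$, exactly $P_j$ level-$j$ visitors reach the mixer together. Choose a most frequent label at each level. Since $n>K$, two levels $i<j$ have the same chosen label. Call one level-$i$ packet with this label the *victim*.

By (F1), the victim is bound for the level-$j$ trap with probability $x_j^{-3}$. Each level-$j$ visitor is diverted with probability at most $1/4$. So, independently and with probability at least $1/2$, at least $P_j/(2K)$ level-$j$ packets with the chosen label are bound for that trap.

If both events occur, the victim and these packets form a *level-$j$ group*. The expected numbers $\Gamma_j$ of level-$j$ groups satisfy
$$\sum_jx_j^3\Gamma_j\ge m\Phi/4. \tag{6}$$

Call a victim *held* if it has not left its trap when the current level-$j$ phase ends. Let $H_j$ be the expected number of held victims of level-$j$ groups.

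By (F2), a victim with $p$ companions is among the first $\lceil p/2\rceil$ members of its group to leave the trap with probability at most $1/2$. Any other victim that is not held is preceded, within the phase, by at least $P_j/(4K)$ members of its group. The slow level-$j$ traps together receive at most $2^nmx_j$ activations per round. Therefore
$$H_j\ge\Gamma_j/2-CmT/x_j^4. \tag{7}$$

A victim has level $i<j$, so it is traversing the running $\mathcal M_{j-1}$. A held victim is thus counted in (2) but not in $O_{j-1}$. Hence $O_{j-1}+H_j\le I_j$, that is,
$$H_j\le D_{j-1}+\Delta_{>j}+\Xi. \tag{8}$$

**Step 4: Combining the bounds.** Add (8) to the inequalities (4) for levels $j,\dots,n$, and use (3). This gives
$$H_j+rmG_j\le D_n+C(mT/x_j^4+\Xi).$$

Let $\kappa=8\sum_jx_j^3$. Since $8x_j^3r\ge1$, inequalities (5)–(7) yield
$$mT\le\sum_j8x_j^3(H_j+rmG_j)+\frac{CmT}{x_1}+\Xi\le\kappa D_n+\frac{C'mT}{x_1}+C'\kappa\Xi,$$
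where $C'=2^{O(n)}$ depends only on $n$.

Choose $x_1\ge4C'$ and then $b\ge4C'\kappa B$. We obtain $mT/2\le\kappa D_n+C'\kappa B(1+U)$, or
$$O_n\le\Big(r-\frac1{2^{n+1}\kappa}\Big)w_nT+C'B(1+U).$$

This is (B3). We may take $x_1\le2^{O(n)}/r_0$, so Lemma 5 holds with $c=\min\{1/(2^{n+1}\kappa),\,1/(8x_{n+1})\}$. ∎

## Appendix B: Proof of Proposition 2

Take the network of Appendix A with $\rho=1/(2+2\epsilon_0)$, and call its links *main links*. By (B1), its scheduler is a finite automaton. In each slot it evaluates finitely many tests $Q_l\ge h$, none at the entry link. It then changes state and activates a set of links determined by the new state.

We simulate one slot by a *step* of $p/2$ slots, and multiply the Poisson rates by $2/p$. Two steps form a *period*. We choose $p$ first, then a small rate $\eta$, and then the numbers of auxiliary links. Links interfere only where stated. The *weight* of a link is its shadow queue length.

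### A. Auxiliary Links

Give the main links disjoint endpoints. Insert a path of *wires* between any two main links that are consecutive on a route, and after each link where a route ends. All these paths have the same length. The routes are now loop-free paths in a directed graph.

Every other new link is *periodic* and carries its own single-hop flow. It is either *regular*, with $A(t)=\lfloor\eta t\rfloor$, or *early*, with $A(t)=\lceil\eta t\rceil$. A *bundle* is a set of mutually non-interfering regular links with the same interferers.

Let $1/\eta$ be a multiple of $p$, and let the first period begin in slot $1/\eta$. Put $y=(1+\epsilon)\eta$. From that slot on, a regular link gains weight between $y/2$ and $y$ per slot, and an early link gains at most $2y$. Take $\eta$ small enough that $2py\le1$ for all $\epsilon\le\epsilon_0$.

Assume for now that no Poisson packet arrives before slot $1/\eta$, and that
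$$A_l(t)\le2\lambda_lt\quad\text{for all main links }l\text{ and all }t. \tag{9}$$

Before slot $1/\eta$, only early links have positive weight. They will not interfere with one another, so they are activated in every slot. For small $\eta$, all shadow queues are therefore zero just before the first period.

We show by induction on time that LQ-MWS follows the automaton. As long as it does, (9) feeds each main shadow queue at no more than its reserved rate, so the main weights are bounded by a constant. A wire gains weight at most one per step, and a periodic link at most one per period. They will be activated at least that often, so each activation resets their weight to zero.

### B. The Clock

Below we specify a set of *enabled* links for each slot of a period. To enforce these sets, add mutually interfering bundles $C_1,\dots,C_p$. The bundle $C_i$ also interferes with every non-clock link that is not enabled in slot $i$.

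Let $\Omega$ bound the total weight of all non-clock links. Give $C_i$ exactly $B_1-iB_2$ links, where $B_2\eta>\Omega$ and $B_1$ is sufficiently large.

In slot $i$ of the first period, $C_i$ is the largest clock bundle not yet served. In later periods, it has waited strictly longer than the others. A strictly longer wait adds at least $y/2$ per link, which outweighs the size differences for large $B_1$. In all cases $C_i$ is heavier than every other clock bundle by more than $\Omega$.

Thus LQ-MWS activates $C_i$ together with a maximum-weight feasible set of enabled links.

### C. One Step

**Tests.** For each test $Q_l\ge h$, where $h\ge1$, form two sides.

- The *positive side* consists of two wires on each path into $l$, and $2h-1$ new regular links.
- The *negative side* consists of two wires on each path out of $l$, and $2h-1$ new early links.

The paths are long enough that no wire is used twice.

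Suppose all wires are empty, both sides were activated in slot $t-1$, and $t$ is not a multiple of $1/\eta$. Then in slot $t$, the weight of the positive side minus that of the negative side is
$$(1+\epsilon)(2Q_l-2h+1)/t. \tag{10}$$
This is positive if the test holds, and negative otherwise.

**Memory.** For each state $s$, add one bundle of size $M$ to each of two *banks*. In each step one bank is read and the other is written, and the roles alternate.

For each state $s$, also add an *output* bundle of size $M$ and a *reference* bundle of size $2M$. The output of $s$ interferes with the reference of $s$, and with every main link that state $s$ does not activate. Finally, add one regular link called the *starter*.

**Tables.** A *row* consists of a state and a proposed answer to every test. Let $\nu\ge2$ be the number of rows. Each of the two steps has its own table of equally large bundles $T_{u,c}$, where $u$ is a row and $1\le c\le8\nu$. Two bundles of a table interfere exactly when they differ in both row and column. A feasible set of these bundles therefore lies in one row or one column.

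Suppose row $u$ has state $s$, and its answers lead the automaton to state $s'$. Its bundles also interfere with:

- the read-bank bundles of all states other than $s$;
- the starter, unless $s$ is the initial state;
- the negative side of each test that it answers "true", and the positive side of each other test;
- the write-bank bundle and the output of $s'$.

**Enabled sets.** The slots of a step enable the following sets, in order:

1. the write bank, the outputs and the starter;
2. the $8\nu$ columns of the step's table, one per slot;
3. the references, the wires and both sides of every test;
4. the step's table, both banks, the outputs, the starter and both sides of every test;
5. the outputs, the references and the main links;
6. the wires, for at least as many slots as there are wires on a path.

The enabled sets in parts 1, 2, 3 and 6 are feasible, so all their links of positive weight are activated. Nonempty links have positive weight. Hence the packets sent in part 5 reach their next main links simultaneously during part 6, and the wires are empty again afterward.

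**Part 4 computes the transition.** Bundles in the same column were reset together, so all rows have exactly the same weight. If a table bundle has $M'$ links, a row weighs more than $16\nu^2M'y$ and a column weighs at most $9\nu^2M'y$. For sufficiently large $M'$, LQ-MWS therefore chooses a complete row. Among the rows, it chooses one that excludes the least weight of other enabled links.

Every row excludes the same weight from the write bank and the outputs. The remaining excluded weight is a sum of separate terms for the state and for each answer. By (10), the chosen answers are correct.

In the first step, all read-bank bundles have equal weight, and the starter selects the initial state. In a later step, the bundle of the current state is the only one in the read bank that was not served in the previous part 4. It is heavier than the others by at least $My/2$, which exceeds the weight of the starter if $M>2p$. So the chosen row is the correct one.

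**Part 5 activates the right links.** Let $s'$ be the new state. Its output was last served in part 1 and weighs at least $9My$. Every other output was just served and weighs at most $My$. Each reference weighs between $2My$ and $4My$.

Choose $M$ so that $5M\eta$ exceeds the total main weight. Then the output of $s'$ is activated, and every other output loses to its reference. Apart from empty links of zero weight, the activated main links are exactly those prescribed by $s'$. This completes the induction.

### D. Load and Backlog

Main links and wires together form a feasible schedule, and their loads are at most $2/p$. Lengthen part 6 so that $2/p\le\delta/2$. The periodic links are covered by $p$ feasible schedules, and we take $p\eta\le\delta/2$. The rate vector is then in $\delta\Lambda^*$.

Condition on there being no Poisson arrival before a slot $t_0\ge1/\eta$. This event has positive probability. By the strong law of large numbers, (9) has conditional probability at least $3/4$ if $t_0$ is large.

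Consider a comparison system that follows LQ-MWS until (9) first fails, and continues to execute the automaton directly afterward. Its wires only delay packets and possibly rewrite labels. Thus (F1) and (F2) still hold, and so does the proof of (1). If $\bar\lambda$ is the total Poisson rate, this system delivers at most $\bar\lambda t/2+O(1)$ Poisson packets by slot $t$ in expectation.

The two systems coincide on the event (9). The expected number of Poisson packets injected on that event is at least $(3/4-o(1))\bar\lambda t$. So the conditional expected backlog under LQ-MWS is at least $(1/4-o(1))\bar\lambda t$. Removing the conditioning proves the proposition. ∎

## Appendix C: Proof of Proposition 4

### A. Appointments

The *appointment* of a packet labeled $\mathsf{wait}(i,c)$ is the level-$i$ block that lies $c$ places after the current one.

When a packet receives the label $\mathsf{draw}(i,0)$, the subsequent coins switch it to $\mathsf{wait}$ at a block number $V$ that is uniform on $\{0,\dots,m-s-1\}$. For the analysis, sample $V$ immediately. The appointment of $\mathsf{draw}(i,c)$ is then block number $V+c$ of the current level-$(i+1)$ block.

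In these terms, the rules have the following effect.

- When an appointment of level $i\ge1$ begins, it is replaced by one of its first $m-s$ sub-blocks, chosen uniformly. A new packet's first appointment is the next epoch.
- At a transmission, if $J$ is at least the level of the appointment, the appointment moves to the successor of the level-$J$ block containing it. The packet becomes late if this leaves the enclosing level-$(J+1)$ block, or if its counter overflows.

Link $l$ is activated at least $(1-\gamma/4)\mu_lF$ times in each frame, and no packet becomes due in the middle of a frame. So all due packets are sent in their frame, and at least $\gamma\mu_lF/4$ activations remain for late packets. It follows that a packet injected in one epoch has left the network or become late by the end of the next.

### B. Few Packets Become Late

Attach to each packet an independent sequence $J_1,\dots,J_L$, where $J_k$ is used at its $k$-th hop.

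**Becoming late at a transmission.** Since $V\le m-s-1$, either kind of overflow requires $s+1$ terms of the sequence to equal some $i$, with no larger term between them.

For $i<n-1$ we have $P(J=i\mid J\ge i)=1/2$. A union bound over the first of these terms gives probability at most $L2^{-s}$. For $i=n-1$, the probability is at most $\binom L{s+1}L^{-s-1}\le2^{-s}$. The total is at most $\alpha/3$.

**Becoming late at the start of a frame.** Call link $l$ *overbooked* in an epoch if more than $(1-3\gamma/4)\mu_lG$ packets routed through it were injected in the preceding epoch. In case (b), this never happens. In case (a), the other injections seen from a tagged packet are again Poisson. By the Chernoff bound, a given link on that packet's route is overbooked with probability at most
$$\theta=\exp(-\gamma^2\mu_{\min}F/128)\le\alpha/(3Lm^n).$$

Suppose $l$ is not overbooked. Fix a frame $B_0$, and let $B_0\subset B_1\subset\dots\subset B_n$ be the blocks containing it. Condition on the history at the start of $B_n$, and on the sequences $(J_k)$ of the packets present.

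To be due at $l$ in $B_0$, a packet must hold the appointment $B_i$ when $B_i$ begins, for every $i\ge1$. This is because refinement is the only way for an appointment to enter the interior of $B_i$.

At that moment, let $N$ be the number of terms equal to $i-1$ among the hops that the packet must still make before reaching $l$. Its fresh choice $V$ must satisfy
$$V+N=\text{the number of }B_{i-1}\text{ within }B_i .$$
The scheduler can influence $N$, but $N$ is determined before $V$ is sampled.

So, given the past, each remaining candidate survives this refinement with probability at most $1/(m-s)$, independently of the others. The number of packets due at $l$ in $B_0$ is therefore stochastically dominated by a binomial variable with mean at most
$$\frac{(1-3\gamma/4)\mu_lG}{(m-s)^n}\le\frac{1-3\gamma/4}{1-\gamma/16}\,\mu_lF\le(1-5\gamma/8)\mu_lF .$$
By the Chernoff bound, it exceeds $(1-\gamma/2)\mu_lF$ with probability at most $\theta$.

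Summing over the links of a route and the frames of an epoch, a packet becomes late with probability at most $\alpha/3+L(m^n+1)\theta\le\alpha$.

Let $g_l=\mu_lG$. Let $a_l(e)$ count the packets routed through $l$ that become late in epoch $e$, and let $\mathcal F_e$ be the history just before epoch $e$. All these packets were injected in epoch $e-1$, so
$$E[a_l(e)\mid\mathcal F_{e-1}]\le\alpha g_l,\qquad E[a_l(e)^2]\le2g_l^2. \tag{11}$$

### C. The Late Packets Are Stable

We use a quadratic function of the remaining work, of the kind used in [16]. Just before epoch $e$, let $q_l(e)$ be the number of late packets at $l$, and let $Y_l(e)$ be the number of late packets that still have to cross $l$. Then $q_l\le Y_l$ and $\sum_lY_l\le L\sum_lq_l$.

With $k_l=\gamma g_l/4$, we have
$$Y_l(e+1)\le Y_l(e)-\min\{q_l(e),k_l\}+a_l(e).$$

Observe that $Y_l\min\{q_l,k_l\}\ge k_lq_l-k_l^2$. Also $Y_l(e)\le Y_l(e-1)+a_l(e-1)$, so (11) gives
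$$E[Y_l(e)a_l(e)]\le\alpha g_l\,EY_l(e-1)+2g_l^2 .$$
Squaring the recursion and taking expectations yields
$$\frac{EY_l(e+1)^2-EY_l(e)^2}{g_l}\le2\alpha\,EY_l(e-1)-\frac\gamma2\,Eq_l(e)+O(g_l).$$

Sum over all links and over $e\le H$, and use $2\alpha L=\gamma/4$. We obtain
$$\frac1H\sum_{e\le H}\sum_lEq_l(e)=O\Big(\frac1\gamma\sum_lg_l\Big).$$

Every packet present during epoch $e$ was either late just before that epoch or injected in epoch $e-1$ or $e$. The expected number of the latter is at most $2\sum_lg_l$. This proves the proposition. ∎
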